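# Counting the Components of Orthogonal Convolutions with a Single Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. [7] proved that the space of 1-D orthogonal convolutions with $n$ channels and kernel size $K$ is compact and has $2(K-1)n+2$ connected components. Their proof factors each kernel into projector blocks and then moves rank between neighbouring blocks. We give a short, self-contained proof with no such rebalancing. We use powers of one matrix, an $n$-th root of the unit delay, as the blocks. Once the rotations between the blocks are contracted, the exponents add, and every kernel reaches a standard form without growing in size. The determinant distinguishes the standard forms. The same tools recover the balanced-rank description of each component and extend the 2-D lower bound of [7] to all kernel sizes.

## 1 Introduction

Orthogonal layers let a network satisfy a Lipschitz constraint without losing gradient norm [1]. Training such a layer by continuous updates keeps it in the connected component where it started, so it matters how many components there are and what they contain.

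Li et al. [7] answered both questions for 1-D convolutions. The hard part is to connect two kernels *without increasing the kernel size along the way*. Their argument starts from a factorization into $K-1$ blocks, each determined by a symmetric projector [6]. The rank of a projector cannot change continuously, yet different tuples of ranks can describe the same component. Seven lemmas are used to compare these tuples, and an eighth recovers their sum from the kernel.

Here we choose the blocks so that there are no tuples to compare. Let $S$ shift a signal by one channel, carrying the last channel over to the next spatial position. Every orthogonal kernel of size at least two has the form $US^rB$, where $U$ is a rotation and $B$ is a shorter orthogonal kernel. Factorizations of this kind are known in wavelet theory [2, 10]. Our observation is that this one settles the topology in a single induction: deform $U$ to the identity, deform $B$ to a power $S^m$ (up to a fixed reflection), and use $S^rS^m=S^{r+m}$. Beyond linear algebra and elementary topology, we need only that $SO(n)$ is path connected.

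## 2 Background

### 2.1 Kernels as Matrix Polynomials

Fix $n\ge1$. A 1-D kernel of size $K$ is a list of real $n\times n$ matrices $A_0,\dots,A_{K-1}$, any of which may be zero. It acts by $(A*x)_i=\sum_j A_jx_{i-j}$. We identify it with the polynomial $A(z)=\sum_jA_jz^j$, so that composing convolutions corresponds to multiplying polynomials.

On the infinite line, or with cyclic padding on at least $2K-1$ positions, the convolution is orthogonal exactly when

$$\sum_j A_j^TA_{j+k}=\begin{cases}I,&k=0,\\0,&k\ne0,\end{cases}\tag{1}$$

where out-of-range coefficients are zero. Equivalently, $A(z^{-1})^TA(z)=I$ for all complex $z\neq0$, or again, $A(z)$ is unitary for $|z|=1$. We write $\mathcal O_K\subset\mathbb R^{n\times nK}$ for the set of these kernels. In particular, $\mathcal O_1=O(n)$.

In the same way, an orthogonal 2-D kernel of size $K\times L$ is a real matrix polynomial $A(z,w)$, of degree less than $K$ in $z$ and less than $L$ in $w$, that is unitary for $|z|=|w|=1$.

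### 2.2 Projector Parameterizations

For a symmetric projector $P=P^2=P^T$, put $V_P(z)=P+z(I-P)$. The 1-D parameterization used in [6, 7] is

$$H\,V_{P_1}(z)\cdots V_{P_{K-1}}(z),\qquad H\in O(n).\tag{2}$$

Its 2-D counterpart [11] is

$$H\,V_{P_1}(z)V_{Q_1}(w)\cdots V_{P_{K-1}}(z)V_{Q_{K-1}}(w).\tag{3}$$

The Block Convolution Orthogonal Parameterization (BCOP) of [7] is (3) with all ranks equal to $\lfloor n/2\rfloor$. Neither formula is used in our proof of the main theorem.

## 3 Components of Orthogonal Convolution Kernels

We begin by defining the shift (Section 3.1), and then use it to count components (Section 3.2). We end by returning to the projector parameterizations (Section 3.3).

### 3.1 Constructing the Standard Kernels

Define $S=S(z)$ by

$$S\,(x_1,\dots,x_n)^T=(zx_n,\,x_1,\dots,x_{n-1})^T.$$

This matrix is unitary for $|z|=1$, and $\det S=(-1)^{n-1}z$. Applying it $r$ times gives

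$$S^r=\begin{pmatrix}0&zI_r\\ I_{n-r}&0\end{pmatrix},\qquad 0\le r\le n.\tag{4}$$

Thus $I,S,\dots,S^n=zI$ all have degree at most one in $z$.

**Definition 1.** Let $E_\pm=\operatorname{diag}(\pm1,1,\dots,1)$. The **standard kernels** of size $K$ are

$$S^mE_+\quad\text{and}\quad S^mE_-,\qquad 0\le m\le (K-1)n.$$

There are $2(K-1)n+2$ of them, and they lie in $\mathcal O_K$ by (4).

### 3.2 Topology of the Kernel Space

Each component contains exactly one standard kernel. This gives the main result, which is Theorem 1 of [7] with the components labelled explicitly.

**Theorem 1 (Components in 1-D).** *For all $n,K\ge1$, the space $\mathcal O_K$ is compact and has exactly $2(K-1)n+2$ connected components. They are the sets*

$$\mathcal O_K(\varepsilon,m)=\{A\in\mathcal O_K:\det A(z)=\varepsilon z^m\},\qquad \varepsilon=\pm1,\quad 0\le m\le(K-1)n,$$

*and each is path connected.*

For an example of the paths involved, take $n=2$ and $K=3$, and consider

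$$S\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}S=\begin{pmatrix}z\cos\theta&z^2\sin\theta\\-\sin\theta&z\cos\theta\end{pmatrix}.$$

At $\theta=\pi/2$, one channel is delayed by two steps and the other is not delayed. At $\theta=0$, we reach $S^2=zI$. Contracting the rotation has equalized the delays while keeping the size at three.

Using one shift for each spatial direction gives a bound in 2-D. The case $K=L=2$ is Theorem 2 of [7].

**Theorem 2 (Components in 2-D).** *The space of orthogonal $K\times L$ kernels with $n$ channels has at least $2\big((K-1)n+1\big)\big((L-1)n+1\big)$ connected components.*

Theorem 1 is proved in Appendix A and Theorem 2 in Appendix B.

### 3.3 Consequences for Projector Parameterizations

On the way to their count, Li et al. show that one balanced choice of ranks in (2) covers a whole component. We obtain this refinement afterwards (Appendix C). Call a tuple of integers *balanced* if any two entries differ by at most one.

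**Theorem 3 (Balanced Ranks Cover a Component).** *Let $K\ge2$, and let $(s_1,\dots,s_{K-1})$ be balanced with sum $m$, where $0\le m\le(K-1)n$. Then $\mathcal O_K(\varepsilon,m)$ is exactly the set of kernels (2) with $\det H=\varepsilon$ and $\operatorname{rank}P_i=n-s_i$ for all $i$.*

The channel-doubling theorem of [7] does not depend on the count and already has a short proof. For completeness, Appendix D gives a variant of it.

## 4 Related Work

**Factorization of filter banks.** Polynomials satisfying (1) are called paraunitary. Su et al. [9] use this viewpoint to design orthogonal convolutional layers. Lowering the degree through the orthogonality of the first and last coefficients is classical, and so is the fact that the determinant is a monomial; see Bratteli and Jorgensen [2, Lemmas 3.1 and 3.3]. Kautsky and Turcajová [6] proved that (2) is complete. The work closest to our method is that of Turcajová and Kautsky [10], who factor wavelet matrices into *shift products* of square orthogonal matrices. Our Lemma 1 is a version of these known reductions, and we do not claim it as new.

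**Winding numbers.** The exponent of the determinant is a familiar homotopy invariant of wavelet filters [2, 3] and quantum walks [5]. Gross et al. [5] also construct homotopies by contracting the unitary factors of a decomposition. For a fixed kernel size, the choice of decomposition matters. The rank-one factorization in [2, Proposition 3.2] has $m$ factors, and moving them independently can raise the degree to $m$, which may exceed $K-1$.

**Invariant subspaces.** Shayman [8] proved that the invariant subspaces of a given dimension of a nilpotent operator form a connected variety. This offers another route to connectedness, through the subspace $A\,\mathbb R[z]^n/z^{K-1}\mathbb R[z]^n$. That route needs both Shayman's theorem and a continuous correspondence between kernels and subspaces, as in the Grassmannian model of loop groups [4].

**Comparison to our proof.** The proof in [7] uses the completeness theorem of [6], the topology of Grassmannians, rank exchanges controlled by an imbalance score, and a binomial expansion of the coefficients. Ours uses one change of basis, one induction and the determinant. It has only $K-1$ shift blocks, so the size constraint holds automatically. The blocks are powers of one matrix, so no exchange step is needed. Our contribution is this use of the shift factorization.

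## 5 Conclusion and Future Work

Every 1-D orthogonal kernel can be deformed, within its size, to a power of one shift times a fixed sign matrix. The component count follows by taking determinants. In 2-D our argument gives only a lower bound, since the 1-D reduction would require a change of basis that depends on the second variable. We do not address whether that bound is attained.

## A Components of 1-D Orthogonal Convolutions

This appendix contains the whole proof of Theorem 1. We first shorten a kernel, then connect it to a standard kernel, and finally separate the standard kernels.

**Lemma 1 (Shortening a Kernel).** *Let $A\in\mathcal O_K$ with $K\ge2$. Then $\operatorname{rank}A_{K-1}\le n-\operatorname{rank}A_0$, and for every integer $r$ with $\operatorname{rank}A_{K-1}\le r\le n-\operatorname{rank}A_0$ we can write*

$$A=US^rB,\qquad U\in SO(n),\quad B\in\mathcal O_{K-1}.$$

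*Proof.* Taking $k=K-1$ in (1) gives $A_0^TA_{K-1}=0$. The ranges of $A_0$ and $A_{K-1}$ are therefore orthogonal, which proves the inequality. Choose an orthonormal basis of $\mathbb R^n$ that begins with a basis of the range of $A_{K-1}$ and ends with a basis of the range of $A_0$. Let $U$ have these vectors as columns, negating one if necessary so that $\det U=1$.

The first $r$ rows of $U^TA(z)$ have no constant term, and the other $n-r$ rows have no $z^{K-1}$ term. By (4),

$$U^TA=\begin{pmatrix}zX\\Y\end{pmatrix}=S^r\begin{pmatrix}Y\\X\end{pmatrix},$$

where $X$ and $Y$ are real polynomial matrices of degree at most $K-2$, with $r$ and $n-r$ rows. Call the last factor $B$. Since $B=S^{-r}U^TA$ is unitary for $|z|=1$, it lies in $\mathcal O_{K-1}$. ∎

**Lemma 2 (Path to a Standard Kernel).** *Every $A\in\mathcal O_K$ is joined by a path in $\mathcal O_K$ to a standard kernel of size $K$.*

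*Proof.* We use induction on $K$. For $K=1$, we have $O(n)=SO(n)E_+\cup SO(n)E_-$, and $SO(n)$ is path connected.

For $K\ge2$, write $A=US^rB$ with $0\le r\le n$ by Lemma 1. Take a path $U_t$ in $SO(n)$ from $U$ to $I$. By induction, take a path $B_t$ in $\mathcal O_{K-1}$ from $B$ to some $S^mE_\pm$ with $0\le m\le(K-2)n$. Then

$$U_t\,S^r\,B_t$$

has degree at most $K-1$ and is unitary for $|z|=1$. It is therefore a path in $\mathcal O_K$ from $A$ to $S^{r+m}E_\pm$, and $0\le r+m\le(K-1)n$. ∎

*Proof* **(Theorem 1).** The equations (1) define a closed set. Taking the trace at $k=0$ gives $\sum_j\|A_j\|_F^2=n$, so $\mathcal O_K$ is compact.

For $A\in\mathcal O_K$, the real polynomial $p=\det A$ has degree at most $(K-1)n$ and satisfies $p(z^{-1})p(z)=1$. It has no nonzero complex root, so $p=\varepsilon z^m$ with $\varepsilon^2=1$. Thus $A\mapsto\det A$ is a continuous map into a finite set of polynomials, and it is constant on connected sets.

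Since $\det(S^mE_\pm)=\pm(-1)^{(n-1)m}z^m$, each level set $\mathcal O_K(\varepsilon,m)$ contains exactly one standard kernel. The path in Lemma 2 stays in its level set, so it ends at that kernel. The $2(K-1)n+2$ level sets are therefore nonempty and path connected, and no connected set meets two of them. ∎

## B Disconnectedness in 2-D

*Proof* **(Theorem 2).** If $A(z,w)$ is an orthogonal $K\times L$ kernel, then $A(z,1)\in\mathcal O_K$ and $A(1,w)\in\mathcal O_L$. By Theorem 1, the pair $\big(\det A(z,1),\det A(1,w)\big)$ is constant on each component. Consider the orthogonal $K\times L$ kernels

$$S(z)^pS(w)^qE_\pm,\qquad 0\le p\le(K-1)n,\quad 0\le q\le(L-1)n.$$

Their pairs are $(\varepsilon z^p,\varepsilon w^q)$ with $\varepsilon=\pm(-1)^{(n-1)(p+q)}$. These pairs are distinct, so the kernels lie in distinct components. ∎

## C Balanced Ranks Cover Each Component

*Proof* **(Theorem 3).** Put $d=K-1$. The matrix $V_P(z)$ is unitary for $|z|=1$ and has determinant $z^{\,n-\operatorname{rank}P}$. Hence every kernel of the stated form lies in $\mathcal O_K(\varepsilon,m)$.

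Conversely, let $A\in\mathcal O_K(\varepsilon,m)$. Applying Lemma 1 repeatedly gives

$$A=U_1S^{r_1}\cdots U_dS^{r_d}G,\qquad U_i\in SO(n),\quad G\in O(n),\quad 0\le r_i\le n,\tag{5}$$

and taking determinants gives $\sum_ir_i=m$.

We claim that (5) can be chosen with $r_i=s_i$ for all $i$. This is automatic for $d=1$. In general, $A_0$ is the product of the constant coefficients of the factors in (5). Likewise, $A_d$ is obtained by replacing each $S^{r_i}$ with its coefficient of $z$. The two coefficients of $S^{r_i}$ have ranks $n-r_i$ and $r_i$, respectively, so

$$\operatorname{rank}A_d\le\min_ir_i\le\lfloor m/d\rfloor\le s_1\le\lceil m/d\rceil\le\max_ir_i\le n-\operatorname{rank}A_0.$$

Lemma 1 therefore applies with $r=s_1$. The shorter kernel has determinant $\pm z^{m-s_1}$, and $(s_2,\dots,s_d)$ is balanced with sum $m-s_1$. The claim follows by induction on $d$.

Finally, (4) gives $S(z)^s=S(1)^sV_P(z)$ with $P=\operatorname{diag}(I_{n-s},0)$. Also $V_PR=RV_{R^TPR}$ for every $R\in O(n)$. Moving all constant factors in (5) to the left now gives (2) with $\operatorname{rank}P_i=n-s_i$. Setting $z=1$ gives $\det H=\varepsilon$. ∎

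## D Doubling the Channels

The following is Theorem 3 of [7], together with its consequence for connectedness. The block-diagonal construction is theirs; we change only the auxiliary blocks.

**Theorem 4 (Channel Doubling).** *For every kernel $C$ of the form (3) with $n$ channels, there is a kernel $C'$ of the form (3) with $2n$ channels and all projectors of rank $n$, such that $C'(x)_{1:n}=C(x_{1:n})$. For fixed $n$ and $K$, all the kernels $C'$ can be taken in one path-connected family of BCOP kernels.*

*Proof.* Replace $H$ by $H\oplus H\in SO(2n)$, and replace each projector $P$ by $P\oplus(I-P)$, which has rank $n$. The resulting product $C'$ is block diagonal with first block $C$, which gives the identity.

The rank-$n$ symmetric projectors on $\mathbb R^{2n}$ are the matrices $U(I_n\oplus0)U^T$ with $U\in SO(2n)$. The kernels (3) built from such projectors and a leading factor in $SO(2n)$ thus form a continuous image of $SO(2n)^{2K-1}$, which is path connected. ∎
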